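# Purity of a qubit from separable measurements: an elementary proof of asymptotic optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagan, Ballester, Muñoz-Tapia and Romero-Isart found that the best fidelity for estimating the purity of a qubit from $N$ copies is $1-1/(2N)+o(1/N)$, and that separable measurements with one round of feedback attain it. We give a short, self-contained proof. One integration by parts bounds all joint measurements, including those on a purification. A triangle inequality and two moments of a coin toss show that the bound is attained. Neither step uses representation theory, a normal approximation, or a separate treatment of nearly pure states. The proof covers every prior density for the purity and includes the corresponding result on two-qubit entanglement.

---

Often one wants a single number about a quantum state, such as how mixed or how entangled it is. It is then natural to ask whether the best estimate of that number requires storing many copies and measuring them together.

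Suppose that $N$ copies of $\rho(\vec r)=(\mathbb 1+\vec r\cdot\vec\sigma)/2$ are available, with $\vec r=r\vec n$ and $|\vec n|=1$. The quantity sought is the purity $r$, and the direction $\vec n$ is unknown too. A joint protocol may apply any measurement to the $N$ copies. In a separable protocol the measurement operators are products over the copies, which still lets each setting depend on earlier outcomes. Bagan *et al.* [1] found that the two classes have the same optimal fidelity to order $1/N$. Combining this with the reduction of Acín, Tarrach and Vidal [2], they concluded that the entanglement of a two-qubit pure state can be estimated optimally, for large $N$, by separable measurements on one party.

In Ref. [1] the joint bound comes from a sum over $SU(2)$ representations, whose large-$N$ evaluation is deferred to another paper. The separable protocol, modelled on that of Gill and Massar [3], is analysed by a normal approximation and series expansions, which must be redone in a shell near $r=1$. Ballester [4] treated the same protocol rigorously for the mean square error at a fixed state. Acharya and Guţă [5] obtained a uniform $O(1/N)$ Bures risk, without a sharp constant. We borrow their splitting of the error by the triangle inequality. The fact that a misaligned axis causes only a quadratic bias is taken from Refs. [1,4].

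For the joint bound, the closest earlier arguments are those of Ref. [6], which apply the van Trees inequality [7] to sufficiently smooth priors after trimming them at the boundary. Recent results for quadratic loss also assume some continuity of the prior [8,9]. We use a cosine form of that inequality, of the kind found in cyclic Bayesian bounds [10] and in Holevo's phase uncertainty relation [11]. Taking the cosine at a frequency of order $\sqrt N$ removes all regularity assumptions. This plays the role of the familiar truncation of the loss in asymptotic statistics [12]. None of these results is assumed below.

We first state the result and bound the joint protocols. We then show that a separable protocol reaches the bound, and close with some remarks.

The setting is Bayesian. The purity has an arbitrary probability density $w(r)$ on $[0,1]$, and $\vec n$ has any distribution independent of $r$. This includes the isotropic and equatorial priors of Ref. [1]. For $x\in[-1,1]$ write $\tilde x=\sqrt{1-x^2}$, and let $\mathbf x=(\tilde x,x)$, a unit vector in the plane. A protocol consists of a POVM $\{O_\chi\}$ and guesses $R_\chi\in[-1,1]$. Its fidelity is

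$$
F=\mathbb E\,f(r,R),\qquad f(r,R)=rR+\tilde r\tilde R=1-\tfrac12|\mathbf r-\mathbf R|^2, \tag{1}
$$

where $\mathbb E$ averages over the prior and the outcomes. Allowing negative guesses is harmless, since replacing $R$ by $|R|$ never lowers $f$. For continuous outcomes, read $\sum_\chi$ as an integral against the trace of the POVM.

To include entanglement, put $r=\sin\theta$ with $0\le\theta\le\pi/2$. Every two-qubit pure state has a Schmidt form

$$
|\Psi_\theta\rangle=\cos\!\left(\tfrac\pi4-\tfrac\theta2\right)|\vec n\rangle_A|0\rangle_B+\sin\!\left(\tfrac\pi4-\tfrac\theta2\right)|{-\vec n}\rangle_A|1\rangle_B, \tag{2}
$$

and its reduced state on $A$ is $\rho(\vec r)$. The two Schmidt bases may have any distribution independent of $r$. Let $F^{\rm sep}$, $F^{\max}$ and $F^{AB}$ be the suprema of $F$ over separable protocols on the $A$ qubits, joint protocols on the $A$ qubits, and joint protocols on all $2N$ qubits. Clearly $F^{\rm sep}\le F^{\max}\le F^{AB}$. We shall prove that, *for every such prior,*

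$$
\lim_{N\to\infty}N(1-F^{\rm sep})=\lim_{N\to\infty}N(1-F^{\max})=\lim_{N\to\infty}N(1-F^{AB})=\frac12 . \tag{3}
$$

*Moreover, suppose that*

$$
w(r)\le K r^2(1-r^2)^{-\lambda},\qquad \lambda<1, \tag{4}
$$

*for some constant $K$. Then the two-step protocol of Ref. [1], with $N^\alpha$ copies in its first step, attains this limit whenever*

$$
\max\left\{\frac12,\frac1{2-\lambda}\right\}<\alpha<1 . \tag{5}
$$

Condition (4) covers the whole family of priors studied in Ref. [1], including the hard sphere ($\lambda=0$) and Bures ($\lambda=1/2$) priors.

For completeness we first recall the exact joint optimum at finite $N$, by essentially the argument of Refs. [1,2]. It will not be used afterwards. In the total spin basis $|jm;\nu\rangle$, the state $\rho^{\otimes N}$ is block diagonal, with $n_j=\binom{N}{N/2-j}\frac{2j+1}{N/2+j+1}$ equal blocks of spin $j$ labelled by $\nu$ [13]. Averaging over an isotropic or equatorial $\vec n$ makes it commute with $J_z$. The average is therefore diagonal, with entries

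$$
P_{jm}(r)=\sum_{\mu=-j}^{j}c^{\,j}_{m\mu}\left(\frac{1-r}2\right)^{N/2-\mu}\left(\frac{1+r}2\right)^{N/2+\mu}.
$$

Here $c^{\,j}_{m\mu}$ is $1/(2j+1)$ in the isotropic case, and the squared Wigner element $[d^{(j)}_{m\mu}(\pi/2)]^2$ in the equatorial case. With $\mathbf V_{jm}=\int_0^1 w\,P_{jm}\,\mathbf r\,dr$, every protocol on the $A$ qubits has

$$
F=\sum_{j,m,\nu}\sum_\chi\langle jm;\nu|O_\chi|jm;\nu\rangle\,\mathbf V_{jm}\cdot\mathbf R_\chi\le\sum_{j,m}n_j|\mathbf V_{jm}| .
$$

Measuring in this basis and guessing $\mathbf R\parallel\mathbf V_{jm}$ gives equality, so the last sum is $F^{\max}$.

We now prove the joint bound in (3). Take any protocol on the $2N$ qubits and write $R_\chi=\sin\theta_\chi$ with $|\theta_\chi|\le\pi/2$, so that $f=\cos(\theta-\theta_\chi)$. We may fix the Schmidt bases, because the bound will not depend on them.

Let $v(\theta)=w(\sin\theta)\cos\theta$ be the density of $\theta$, and let $\epsilon>0$. By approximating $\sqrt v$ in $L^2$, choose a smooth real function $g$, compactly supported in $(0,\pi/2)$, with $\int g^2=1$ and $\int|v-g^2|\le\epsilon$. Set $|\psi\rangle=g(\theta)|\Psi_\theta\rangle^{\otimes N}$. By (2), the $\theta$-derivative of $|\Psi_\theta\rangle$ has norm $1/2$ and is orthogonal to $|\Psi_\theta\rangle$. Hence

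$$
4\int\langle\psi'|\psi'\rangle\,d\theta=N+I,\qquad I=4\int g'^2\,d\theta .
$$

For an integer $k\ge1$, let $C$ be the mean of $\cos k(\theta-\theta_\chi)$ when the prior is $g^2$. Integration by parts gives

$$
\begin{aligned}
kC&=\sum_\chi\int k\cos k(\theta-\theta_\chi)\,\langle\psi|O_\chi|\psi\rangle\,d\theta\\
&=-2\,\mathrm{Re}\sum_\chi\int\sin k(\theta-\theta_\chi)\,\langle\psi|O_\chi|\psi'\rangle\,d\theta .
\end{aligned}
$$

Under the same prior, the mean of $\sin^2k(\theta-\theta_\chi)$ is at most $1-C^2$. The Cauchy–Schwarz inequality and $\sum_\chi O_\chi=\mathbb 1$ thus give $k^2C^2\le(1-C^2)(N+I)$, and so

$$
C\le\left(1+\frac{k^2}{N+I}\right)^{-1/2}. \tag{6}
$$

Returning to the true prior $v$ changes the mean of the cosine by at most $\epsilon$. Also $1-\cos kx\le k^2(1-\cos x)$, because $|1-e^{ikx}|\le k|1-e^{ix}|$. Every protocol therefore satisfies

$$
1-F\ge\frac1{k^2}\left[1-\epsilon-\left(1+\frac{k^2}{N+I}\right)^{-1/2}\right]. \tag{7}
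$$

Take $k=\lceil t\sqrt N\rceil$ with $t>0$ fixed. Since $I$ does not depend on $N$,

$$
\liminf_{N\to\infty}N(1-F^{AB})\ge\frac{1-\epsilon-(1+t^2)^{-1/2}}{t^2}. \tag{8}
$$

Letting $\epsilon\to0$ and then $t\to0$, the right-hand side tends to $1/2$. This is the required bound.

We turn to separable measurements and use the protocol of Ref. [1]. First, measure each of $\sigma_x,\sigma_y,\sigma_z$ on $M$ copies. Let $\vec u$ be the vector of the three sample means, and put $\vec e=\vec u/|\vec u|$, or any fixed unit vector if $\vec u=0$. Second, measure $\vec e\cdot\vec\sigma$ on the other $N_1=N-3M$ copies and report the sample mean $R$.

Given $\vec r$ and $\vec e$, the outcomes of the second step are independent signs with mean $s=\vec r\cdot\vec e$. We may assume $0<r<1$. Since $|s|\le r$, we then have $\tilde s\ge\tilde r>0$. By (1) and the triangle inequality in $L^2$,

$$
\sqrt{2(1-F)}\le\sqrt{D_0}+\sqrt{D_1},\qquad D_0=\mathbb E|\mathbf r-\mathbf s|^2,\quad D_1=\mathbb E|\mathbf s-\mathbf R|^2 . \tag{9}
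$$

Thus $D_0$ measures the misalignment of the axis and $D_1$ the counting noise.

Two elementary facts control both terms. First, for $x=\sin\phi$ and $y=\sin\phi'$ with $|\phi|<\pi/2$ and $|\phi'|\le\pi/2$,

$$
|\mathbf x-\mathbf y|=2\left|\sin\frac{\phi-\phi'}2\right|\le2\left|\tan\frac{\phi-\phi'}2\right|=\frac{2|x-y|}{\tilde x+\tilde y}. \tag{10}
$$

Second, the average $X$ of $L$ independent signs with mean $x$ satisfies

$$
\mathbb E(X-x)^2=\frac{\tilde x^2}{L},\qquad
\mathbb E(X-x)^4=\frac{\tilde x^2(1+3x^2)+3(L-1)\tilde x^4}{L^3}\le\frac3{L^2}. \tag{11}
$$

Consider the misalignment, and put $\Delta=|\vec u-\vec r|$. At fixed $\vec r$, Eq. (11) gives $\mathbb E\Delta^2\le3/M$ and $\mathbb E\Delta^4\le27/M^2$. No point of the sphere of radius $r$ is closer to $\vec u$ than $r\vec e$. Hence $|r\vec e-\vec u|\le\Delta$, and

$$
2r(r-s)=|r\vec e-\vec r|^2\le4\Delta^2 . \tag{12}
$$

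Using $\tilde s\ge\tilde r$, once in (1) and once in (10), we get

$$
|\mathbf r-\mathbf s|^2\le2(1-rs-\tilde r^2)=2r(r-s)\le4\Delta^2,
\qquad
|\mathbf r-\mathbf s|\le\frac{r-s}{\tilde r}\le\frac{2\Delta^2}{r\tilde r}.
$$

Average at fixed $\vec r$, keep the better of the two bounds, and integrate over the prior. By dominated convergence,

$$
MD_0\le12\int_0^1 w(r)\min\left\{1,\frac9{Mr^2\tilde r^2}\right\}dr\;\longrightarrow\;0\qquad(M\to\infty). \tag{13}
$$

For the counting noise, note that

$$
\frac2{\tilde s+\tilde R}=\frac1{\tilde s}+\frac{R^2-s^2}{\tilde s(\tilde s+\tilde R)^2}\le\frac1{\tilde s}+\frac{2|R-s|}{\tilde r^3}.
$$

So (10) again gives two bounds,

$$
|\mathbf s-\mathbf R|\le\frac{2|R-s|}{\tilde s},\qquad
|\mathbf s-\mathbf R|\le\frac{|R-s|}{\tilde s}+\frac{2(R-s)^2}{\tilde r^3}.
$$

At fixed $\vec r$ and $\vec e$, Eq. (11) shows that $|R-s|/\tilde s$ has root mean square $1/\sqrt{N_1}$, and that $(R-s)^2$ has root mean square at most $2/N_1$. Therefore, whatever the value of $M$, dominated convergence gives

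$$
N_1D_1\le\int_0^1w(r)\left(\min\left\{2,\;1+\frac4{\tilde r^3\sqrt{N_1}}\right\}\right)^2dr\;\longrightarrow\;1\qquad(N_1\to\infty). \tag{14}
$$

Now take $M=\lfloor\delta N\rfloor$ with $0<\delta<1/3$. Equations (9), (13) and (14) yield

$$
\limsup_{N\to\infty}N(1-F)\le\frac1{2(1-3\delta)} .
$$

Since $\delta$ is arbitrary, the protocol with the best $M$ for each $N$ has $\limsup N(1-F)\le1/2$. Together with (8), this proves (3).

It remains to verify the range (5). Take $M=\lfloor N^\alpha/3\rfloor$, so that $N_1/N\to1$. By (5) we can choose $\gamma$ with $1/\alpha-1<\gamma<\min\{1,1-\lambda\}$. Inserting (4) and $\min\{1,x\}\le x^\gamma$ into (13) gives

$$
D_0\le\frac{108K}{M^{1+\gamma}}\int_0^1r^{2-2\gamma}(1-r^2)^{-\lambda-\gamma}\,dr=O\!\left(N^{-\alpha(1+\gamma)}\right)=o(N^{-1}).
$$

Equations (9) and (14), with the bound (8), then give $F=1-1/(2N)+o(N^{-1})$. This completes the proof.

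We add two remarks. The first concerns the suggestion in Ref. [1] that only the behaviour of $w$ near $r=1$ matters. The limit (3) is indeed independent of the prior, but the range (5) also needs a condition near $r=0$, such as the factor $r^2$ in (4).

To see this, take $w=1$ and isotropic $\vec n$. The $\chi^2$ divergence of the first-step data from their law at $\vec r=0$ is $\prod_i(1+r_i^2)^M-1\le e^{Mr^2}-1$. Under the latter law, $\vec n\cdot\vec e$ averages to zero. For fixed $r\le1/(2\sqrt M)$, Cauchy–Schwarz therefore gives $\mathbb E\,\vec n\cdot\vec e\le(e^{1/4}-1)^{1/2}<0.6$, so $R$ has bias at least $0.4\,r$. Integrating the squared bias gives $2(1-F)\ge M^{-3/2}/150$, which rules out $\alpha<2/3$. Conversely, if (4) holds without the factor $r^2$, the argument above applies with $\gamma<\min\{1/2,1-\lambda\}$. It then covers $\max\{2/3,1/(2-\lambda)\}<\alpha<1$.

The second remark is that the pointwise result of Refs. [1,4] follows from the same estimates. At fixed $\vec r\ne0$, Eq. (12) gives $\mathbb E(r-s)^2\le108/(rM)^2$. Hence, for $1/2<\alpha<1$,

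$$
\mathbb E(R-r)^2=\frac{\mathbb E(1-s^2)}{N_1}+\mathbb E(r-s)^2=\frac{1-r^2}N+o(N^{-1}),
$$

which is the quantum Cramér–Rao value.

To conclude, inequality (7) limits every measurement on $N$ copies of a two-qubit pure state. Inequalities (13) and (14) show that single-qubit von Neumann measurements on one party, with one change of axis based on earlier outcomes, meet that limit to order $1/N$. The optimality of separable purity estimation and that of separable entanglement estimation thus follow together, for every prior density. The best separable protocol at finite $N$, left open in Ref. [1], is not determined here.

---

[1] E. Bagan, M. A. Ballester, R. Muñoz-Tapia and O. Romero-Isart, arXiv:quant-ph/0505083; shorter version in Phys. Rev. Lett. **95**, 110504 (2005).

[2] A. Acín, R. Tarrach and G. Vidal, Phys. Rev. A **61**, 062307 (2000).

[3] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

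[4] M. A. Ballester, J. Phys. A **39**, 1645 (2006).

[5] A. Acharya and M. Guţă, *Minimax estimation of qubit states with Bures risk*, arXiv:1708.04941.

[6] E. Bagan, M. A. Ballester, R. D. Gill, A. Monras and R. Muñoz-Tapia, Phys. Rev. A **73**, 032301 (2006), Appendix H; R. D. Gill, *Conciliation of Bayes and pointwise quantum state estimation*, arXiv:math/0512443.

[7] H. L. Van Trees, *Detection, Estimation and Modulation Theory, Part I* (Wiley, 1968); R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[8] E. H. Young, *The augmented van Trees inequality*, arXiv:2603.04686.

[9] S. Lahiry, *Classical sufficiency in quantum statistical experiments*, arXiv:2609.29348.

[10] E. Nitzan, T. Routtenberg and J. Tabrikian, IEEE Trans. Signal Process. **64**, 229 (2016).

[11] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory* (North-Holland, 1982).

[12] A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998).

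[13] J. I. Cirac, A. K. Ekert and C. Macchiavello, Phys. Rev. Lett. **82**, 4344 (1999).
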